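\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{example}[prop]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\W}{\mathrm{W}}
\newcommand{\MW}{\mathrm{MW}}
\newcommand{\dBW}{d_{\mathrm{BW}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Replacement Proof of the Stability of\\ Gaussian Mixture Model Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mixture-Wasserstein distance $\MW_2$ compares Gaussian Mixture Models (GMMs) whose parameters are usually estimated from data. Boïté, Tanguy, Delon, Desolneux and Flamary bound the expected error on $\MW_2^2$ linearly in the expected errors on the weights, means and covariances, through a lemma that rests on linear programming duality. We derive their bound from a single observation: replacing a piece of one component changes only one row of the cost matrix. The proof treats weights and components in the same way, and requires neither duality nor a coupling between the true and estimated weights. It also avoids an exchange of maximum and expectation in the original argument, and yields smaller constants, which are optimal in dimension at least two. As a complement, we show that the accompanying one-sample bound is false as stated, and we prove a corrected version.
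\end{abstract}

\tableofcontents

\section{Introduction}

Optimal Transport (OT) between Gaussian Mixture Models (GMMs) becomes a finite linear programme when mass is moved from component to component \cite{CGT19,DD20}. The resulting Mixture-Wasserstein distance $\MW_2$ is typically evaluated on mixtures fitted by the Expectation-Maximisation (EM) algorithm, so it inherits their estimation errors. The statistical behaviour of such distances between mixtures is studied in \cite{BBN22,HMWM23}.

In their work on differentiable EM, Boïté et al.\ \cite{Boi25} support the use of $\MW_2^2$ as a loss with a stability theorem, the theoretical result announced in their abstract. It bounds the expectation of $|\MW_2^2(\hat\mu_0,\hat\mu_1)-\MW_2^2(\mu_0,\mu_1)|$ for estimators $\hat\mu_i$ of $\mu_i$, with constants independent of the dimension and of the numbers of components \cite[Proposition 3.2]{Boi25}. A companion one-sample statement concerns $\MW_2^2(\hat\mu,\mu)$ \cite[Proposition 3.1]{Boi25}.

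\paragraph{Where is the difficulty?}
Perturbing the weights changes the set of admissible plans. The proof in \cite{Boi25} delegates this point to \cite[Lemma 2.1]{TFD25}, which is established by passing to the dual problem and bounding an optimal dual solution through complementary slackness. That lemma measures the cost perturbation in the supremum norm. It therefore leads to the expectation of the largest component error, whereas the assumptions control the largest expected error. The ratio of the two can equal the number of components, as happens when one component, chosen uniformly at random, is wrong. A further argument is thus needed to reach the stated constants.

Other tools for changing marginals are well known. For Lipschitz costs, \cite[Lemma 12]{GMT22} uses Kantorovich duality and the regularity of potentials to bound the change in value by $\W_1$ distances, which must then be estimated with a coupling. On the primal side, one can build a new plan by gluing an optimal plan to couplings of the old and new marginals \cite{EN22}, or by scaling it down and restoring the missing mass \cite{AWR17}. The triangle inequality for $\MW_2$, applied directly, gives only the square root of the weight error.

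\paragraph{Objectives.}
We show that the theorem needs no separate stability result for the weights. Transferring weight from one component to another amounts to replacing a piece of the first Gaussian by the second. Once that piece is listed as a component of its own, the admissible plans stay the same.

The idea is borrowed from the bounded-difference property of empirical transport costs, where one sample of mass $1/n$ is replaced at a time: see \cite[Section 6]{WB19}, and \cite[Proposition 9.21]{MF26} for a primal version. Summing successive replacements is the classical device of Lindeberg. Our estimates on Gaussian costs are those of \cite{Boi25}, with a better diameter bound. Our contribution is to notice that, with pieces of arbitrary mass, these elementary steps prove the whole theorem.

\paragraph{Paper outline.}
In Section~\ref{sec:gmmot}, we recall the definition of $\MW_2$ and state the one-sample and two-sample bounds. Section~\ref{sec:proof} contains the complete proof of the two-sample bound, which is the main result. The supplementary material, on which that proof does not depend, treats the one-sample bound and the optimality of the constants.

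\section{Optimal Transport Between Estimated Gaussian Mixtures}\label{sec:gmmot}

\subsection{Reminders on the Mixture-Wasserstein Distance}\label{sec:reminders}

For positive semidefinite $d\times d$ matrices, the formula
\begin{equation}\label{eq:bures}
\dBW^2(\Sigma,\Sigma') := \Tr\Sigma+\Tr\Sigma'-2\Tr\bigl[(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\bigr]
\end{equation}
defines a distance $\dBW$, and the quadratic Wasserstein distance between Gaussians satisfies
\begin{equation}\label{eq:gauss}
\W_2^2\bigl(\cN(m,\Sigma),\cN(m',\Sigma')\bigr)=\|m-m'\|_2^2+\dBW^2(\Sigma,\Sigma').
\end{equation}
Both facts are classical \cite{GS84,BJL19}. A GMM is a finite convex combination of Gaussians on $\R^d$; we allow zero weights and singular covariances. For two GMMs $\mu=\sum_k w_kg_k$ and $\nu=\sum_\ell v_\ell h_\ell$, we work, as in \cite{Boi25}, with the discrete form of $\MW_2$ given by \cite[Proposition 4]{DD20}:
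\begin{equation}\label{eq:mw}
\MW_2^2(\mu,\nu)=\min_{P\in\Pi(w,v)}\sum_{k,\ell}P_{k\ell}\,\W_2^2(g_k,h_\ell),
\end{equation}
where $\Pi(w,v)$ consists of the non-negative matrices with row sums $w$ and column sums $v$.

The minimum in \eqref{eq:mw} is unchanged if a term $(s+t)g$ is listed as two terms $sg+tg$. Indeed, one passes between plans for the two lists by dividing a row in the proportion $s:t$ or by adding two rows, and neither operation affects the cost.

\subsection{Stability Bounds in Expectation}

Throughout, target mixtures are deterministic and their estimators, marked with hats, are random. We begin with a corrected form of \cite[Proposition 3.1]{Boi25}, whose proof is postponed to Appendix~\ref{app:proofs}.

\begin{prop}\label{prop:one}
Let $\hat\mu=\sum_{k=1}^K\hat w_k\hat g_k$ be an estimator of the GMM $\mu=\sum_{k=1}^K w_kg_k$, and set $C_{k\ell}:=\W_2^2(\hat g_k,g_\ell)$. If $\E{\|w-\hat w\|_1}\le\rho_w$ and $\E{C_{kk}}\le\rho_{\cN}$ for all $k$, then
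\begin{equation}\label{eq:one}
\E{\MW_2^2(\hat\mu,\mu)}\le\rho_{\cN}+\frac12\,\E{\|w-\hat w\|_1\max_{k,\ell}\E{C_{k\ell}\mid\hat w}}.
\end{equation}
In particular, if $\hat w$ is independent of $(\hat g_k)_k$, for example if it is fixed in advance, then
\begin{equation}\label{eq:one_orig}
\E{\MW_2^2(\hat\mu,\mu)}\le\rho_{\cN}+\frac{\rho_w}{2}\max_{k,\ell}\E{C_{k\ell}}.
\end{equation}
\end{prop}

In \cite{Boi25}, the bound \eqref{eq:one_orig} is stated without the independence assumption. Example~\ref{ex:counter} shows that it fails in that generality. The two-sample bound, in contrast, holds under its original assumptions, whatever the dependence between the estimators.

\begin{prop}[Main result]\label{prop:two}
Let $R_m,R_\Sigma>0$ and $\cB:=\{\cN(m,\Sigma):\|m\|_2\le R_m,\ \sqrt{\Tr\Sigma}\le R_\Sigma\}$. For $i\in\{0,1\}$, consider a GMM and its estimator,
\[
\mu_i=\sum_{k=1}^{K_i}w_k^{(i)}\cN\bigl(m_k^{(i)},\Sigma_k^{(i)}\bigr),\qquad
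\hat\mu_i=\sum_{k=1}^{K_i}\hat w_k^{(i)}\cN\bigl(\hat m_k^{(i)},\hat\Sigma_k^{(i)}\bigr),
\]
with all components in $\cB$. Suppose that for all $i$ and $k$,
\[
\E{\|w^{(i)}-\hat w^{(i)}\|_1}\le\rho_w,\qquad
\E{\|m_k^{(i)}-\hat m_k^{(i)}\|_2}\le\rho_m,\qquad
\E{\dBW\bigl(\Sigma_k^{(i)},\hat\Sigma_k^{(i)}\bigr)}\le\rho_\Sigma.
\]
Then
\begin{equation}\label{eq:two}
\E{\left|\MW_2^2(\hat\mu_0,\hat\mu_1)-\MW_2^2(\mu_0,\mu_1)\right|}
\le 8R_m\rho_m+4\sqrt2\,R_\Sigma\rho_\Sigma+(4R_m^2+2R_\Sigma^2)\rho_w.
\end{equation}
\end{prop}

Term by term, this implies the bound $8R_m\rho_m+8R_\Sigma\rho_\Sigma+8(R_m^2+R_\Sigma^2)\rho_w$ of \cite[Proposition 3.2]{Boi25}. For $d\ge2$, none of the three coefficients in \eqref{eq:two} can be lowered (Appendix~\ref{app:sharp}).

\section{Stability of \texorpdfstring{$\MW_2^2$}{MW2} by Successive Replacements}\label{sec:proof}

In this section, we measure the effect of one replacement, and then turn each mixture into its estimator by finitely many replacements.

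\begin{lemma}\label{lem:replace}
Let $\mu$ and $\nu=\sum_\ell v_\ell h_\ell$ be GMMs. Let $\mu'$ be obtained from $\mu$ by replacing a mass $t$ of one component $g$ with the same mass of a Gaussian $g'$. Then
\[
\left|\MW_2^2(\mu',\nu)-\MW_2^2(\mu,\nu)\right|\le t\,\max_\ell\left|\W_2^2(g',h_\ell)-\W_2^2(g,h_\ell)\right|.
\]
\end{lemma}

\begin{proof}
List $tg$ as a separate term of $\mu$, and $tg'$ as the corresponding term of $\mu'$. The two problems \eqref{eq:mw} now have the same plans. Their cost matrices differ in one row, to which every plan gives mass $t$. The two objectives thus differ by at most the stated amount at every plan, and so do their minima.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Within $\cB$, means are at distance at most $2R_m$, and by \eqref{eq:bures} covariances are at distance at most $\sqrt2R_\Sigma$. All costs \eqref{eq:gauss} therefore lie in $[0,D]$, where $D:=4R_m^2+2R_\Sigma^2$. Moreover, for $g=\cN(m,\Sigma)$, $g'=\cN(m',\Sigma')$ and $h$ in $\cB$, the identity $a^2-b^2=(a+b)(a-b)$ and the triangle inequality, applied to each term of \eqref{eq:gauss}, give
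\[
\left|\W_2^2(g',h)-\W_2^2(g,h)\right|\le 4R_m\|m-m'\|_2+2\sqrt2R_\Sigma\,\dBW(\Sigma,\Sigma')=:\delta(g,g').
\]
Take any GMMs $\mu=\sum_kw_kg_k$, $\hat\mu=\sum_k\hat w_k\hat g_k$ and $\nu$ with components in $\cB$. We turn $\mu$ into $\hat\mu$, and follow the value of $\MW_2^2(\cdot,\nu)$ with Lemma~\ref{lem:replace}.

\emph{Components.} For each $k$ in turn, replace $w_kg_k$ with $w_k\hat g_k$. This changes the value by at most $w_k\,\delta(g_k,\hat g_k)$.

\emph{Weights.} While the current weights differ from $\hat w$, some $\hat g_k$ has a surplus and some $\hat g_\ell$ has a deficit. Let $t$ be the smaller of these two amounts, and replace $t\hat g_k$ with $t\hat g_\ell$. This changes the value by at most $tD$. Each such step settles one weight for good, so the process ends. The total mass replaced is the initial surplus $\sum_k(w_k-\hat w_k)_+=\frac12\|w-\hat w\|_1$.

Adding up the changes, we obtain
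\begin{equation}\label{eq:pathwise}
\left|\MW_2^2(\hat\mu,\nu)-\MW_2^2(\mu,\nu)\right|\le\sum_kw_k\,\delta(g_k,\hat g_k)+\frac D2\|w-\hat w\|_1.
\end{equation}
For each realisation of the estimators, apply \eqref{eq:pathwise} with $(\mu,\hat\mu,\nu)=(\mu_0,\hat\mu_0,\mu_1)$ and with $(\mu,\hat\mu,\nu)=(\mu_1,\hat\mu_1,\hat\mu_0)$. As $\MW_2$ is symmetric, the sum of the two right-hand sides bounds $|\MW_2^2(\hat\mu_0,\hat\mu_1)-\MW_2^2(\mu_0,\mu_1)|$. The true weights are deterministic and sum to one, so each right-hand side has expectation at most $4R_m\rho_m+2\sqrt2R_\Sigma\rho_\Sigma+\frac D2\rho_w$. This proves \eqref{eq:two}.
\end{proof}

\subsection*{Conclusion and Outlook}

The stability of $\MW_2^2$ comes down to comparing two linear functions on the same polytope. Since each component error is counted in proportion to its true weight, expectations can be taken by linearity, and the numbers of components play no role. The Gaussian structure enters only through $D$ and $\delta$, so the argument applies to any family of components for which two such cost bounds are available. As in \cite{Boi25}, the rates $\rho_w,\rho_m,\rho_\Sigma$ are assumptions, and establishing them for EM is a separate question.

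\appendix
\section{Supplementary Material}

\subsection{Postponed Proof of the One-Sample Bound}\label{app:proofs}

We use the same plan as \cite[Appendix A.2]{Boi25}, namely the classical maximal coupling of the weights. The difference lies in how the expectation of its cost is bounded.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $\eta_k:=\min(w_k,\hat w_k)$ and $\tau:=1-\sum_k\eta_k=\frac12\|w-\hat w\|_1$. Set $Q_{k\ell}:=(\hat w_k-\eta_k)(w_\ell-\eta_\ell)/\tau$, with $Q:=0$ if $\tau=0$. The matrix $Q$ is non-negative, with row sums $\hat w-\eta$ and column sums $w-\eta$. Hence $\diag(\eta)+Q\in\Pi(\hat w,w)$, and since $\eta_k\le w_k$,
\[
\MW_2^2(\hat\mu,\mu)\le\sum_kw_kC_{kk}+\sum_{k,\ell}Q_{k\ell}C_{k\ell}.
\]
The first sum has expectation at most $\rho_{\cN}$. The matrix $Q$ is a function of $\hat w$ and has total mass $\tau$, so the conditional expectation of the second sum given $\hat w$ is at most $\tau\max_{k,\ell}\E{C_{k\ell}\mid\hat w}$. This proves \eqref{eq:one}. Under independence, $\E{C_{k\ell}\mid\hat w}=\E{C_{k\ell}}$, which gives \eqref{eq:one_orig}.
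\end{proof}

\subsection{Discussion on the Independence Assumption}

The bound \eqref{eq:one_orig} can fail when the weights and the components are wrong on the same event.

\begin{example}\label{ex:counter}
Let $\mu:=\frac12\cN(-1,1)+\frac12\cN(1,1)$. Let the estimated parameters be exact with probability $\frac12$, and otherwise let $\hat\mu:=\frac14\cN(-3,1)+\frac34\cN(3,1)$. The rate assumptions of Proposition~\ref{prop:one} hold with $\rho_w=\frac14$ and $\rho_{\cN}=2$, yet
\[
\E{\MW_2^2(\hat\mu,\mu)}=\frac72>\frac{13}4=\rho_{\cN}+\frac{\rho_w}2\max_{k,\ell}\E{C_{k\ell}}.
\]
\end{example}

\begin{proof}
On the two events, $\|w-\hat w\|_1$ equals $0$ and $\frac12$ respectively, and the cost matrices are
\[
\begin{pmatrix}0&4\\4&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}4&16\\16&4\end{pmatrix}.
\]
This gives the stated rates, together with $\max_{k,\ell}\E{C_{k\ell}}=10$. On the first event, $\MW_2^2(\hat\mu,\mu)=0$. On the second, the largest mass that a plan can put on the diagonal is $\frac14+\frac12$, so $\MW_2^2(\hat\mu,\mu)=\frac34\cdot4+\frac14\cdot16=7$.
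\end{proof}

\subsection{Optimality of the Constants}\label{app:sharp}

Let $d\ge2$, and choose orthogonal vectors $x,y\in\R^d$ of norm $R_\Sigma$ and a vector $m$ of norm $R_m$. By \eqref{eq:bures}, $\dBW(aa^\top,bb^\top)=\|a-b\|_2$ whenever $a^\top b\ge0$. The Gaussians $g:=\cN(m,xx^\top)$ and $h:=\cN(-m,yy^\top)$ thus belong to $\cB$ and satisfy $\W_2^2(g,h)=4R_m^2+2R_\Sigma^2$. We perturb one type of parameter at a time, deterministically, so that the other two rates vanish. Below, $t\in(0,\frac12)$ and $\Delta$ denotes the left-hand side of \eqref{eq:two}.

\paragraph{Means.}
Take $(\mu_0,\mu_1):=(g,h)$ and multiply both means by $1-t$. Then $\rho_m=tR_m$ and
\[
\Delta=4R_m^2\bigl(1-(1-t)^2\bigr)=(8-4t)R_m\rho_m.
\]

\paragraph{Covariances.}
Take $(\mu_0,\mu_1):=(g,h)$ and replace $x$ and $y$ with $(1-t)x+ty$ and $(1-t)y+tx$. Then $\rho_\Sigma=\sqrt2\,tR_\Sigma$ and
\[
\Delta=2R_\Sigma^2\bigl(1-(1-2t)^2\bigr)=4\sqrt2\,(1-t)R_\Sigma\rho_\Sigma.
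\]

\paragraph{Weights.}
Take $\mu_0=\mu_1:=\frac12g+\frac12h$, with $\hat w^{(0)}:=(\frac12+t,\frac12-t)$ and $\hat w^{(1)}:=(\frac12-t,\frac12+t)$. Then $\rho_w=2t$. An optimal plan between the estimators sends a mass $2t$ from $g$ to $h$ and leaves the rest in place, so
\[
\Delta=(4R_m^2+2R_\Sigma^2)\rho_w.
\]

Letting $t\to0$ shows that each coefficient in \eqref{eq:two} is optimal. This remains true under the conventions of \cite{Boi25}, which require weights in $(0,1)$ and positive definite covariances. It suffices to list a lone Gaussian twice with weights $\frac12$, to replace every covariance $\Sigma$ with $(1-\varepsilon)\Sigma+\varepsilon R_\Sigma^2I_d/d$, and to let $\varepsilon\to0$ before $t\to0$.

\end{document}
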